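# Two-sided estimates for the effect of new observations on the spectra of saddle point matrices in weak constraint four-dimensional variational data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner loop of weak constraint four-dimensional variational data assimilation leads to a $3\times3$ or $2\times2$ block saddle point system, or to a positive definite system. The direction in which the extreme eigenvalues move when observations are added is known, for the last two systems under the assumption of uncorrelated observation errors. We study how far the eigenvalues can move. Errors are uncorrelated in time but may otherwise have any correlations. Let $a_1\le a_2\le\cdots$ be the moduli of the negative eigenvalues of either saddle point matrix, or the eigenvalues of the positive definite matrix. Any $q$ new observations move $a_k$ to a point of $[a_k,a_{k+q}]$. Conversely, if each new observation may be any linear functional of the state at one time, with any precision, then the supremum of the attainable values is at least $a_{k+q}/2$. This holds for every model, state dimension and window length. It follows from a finer estimate, which is sharp for $k=1$. We also bound the positive eigenvalues of the $2\times2$ block matrix and tighten the known interval for its negative ones.

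**Keywords:** data assimilation, saddle point systems, weak constraint 4D-Var, eigenvalue interlacing, block tridiagonal matrices.

## 1 Introduction

Data assimilation corrects a forecast of a dynamical system using measurements, and it supplies the initial conditions for numerical weather prediction. Weak constraint four-dimensional variational assimilation (4D-Var) estimates a whole trajectory while allowing for errors in the model [15]. Each Gauss–Newton step requires a large symmetric linear system to be solved. Its matrix can be the positive definite Hessian $\mathcal A_1$, the $3\times3$ block saddle point matrix $\mathcal A_3$ of Fisher and Gürol [6], or the $2\times2$ block matrix $\mathcal A_2$ of Daužickaitė, Lawless, Scott and van Leeuwen [5]. Eigenvalues near zero can slow Krylov subspace solvers, so it matters how they respond to the observation network.

This question was studied in [5], which is the closest work to ours. Theorems 3, 5 and 7 there show that new observations cannot move the extreme negative eigenvalues of $\mathcal A_3$ and $\mathcal A_2$, or the eigenvalues of $\mathcal A_1$, towards zero. For $\mathcal A_2$ and $\mathcal A_1$, the observation error covariance matrix is assumed to be diagonal. These theorems leave open how much a given number of observations can achieve. Spectral intervals are also derived in [5], following Rusten and Winther [11] and Silvester and Wathen [13].

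Later estimates concern preconditioned 4D-Var systems [10, 14] and general double saddle point matrices [3]. The choice of observations has been studied for log-determinant criteria by Tzoumas et al. [16] and Alexanderian et al. [1], who select sensors from a given pool.

Our main result, Theorem 4, replaces the statements about direction by two-sided estimates for each of the numbers $a_k$ defined in the abstract. Its first part removes the diagonality assumption and is elementary. Its second part is a converse to interlacing. An arbitrary perturbation of rank $q$ can raise $a_k$ towards $a_{k+q}$, but an observation involves the state at one time only, whereas eigenvectors may extend over the whole window. We show that this restriction costs at most a factor of two, provided that the observed functionals and their precision can be chosen freely. More precisely, whenever $i\le j$ and $i+j=k+q+1$, the supremum of the attainable values is at least

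$$
\frac{a_i+a_j}{2}\quad\text{for }\mathcal A_1,\qquad \frac{a_j+\sqrt{a_j^2+8a_i^2}}{4}\quad\text{for }\mathcal A_2\text{ and }\mathcal A_3 .
$$

Both expressions are sharp for $k=1$.

The proof rests on a result about pairs of block tridiagonal matrices (Theorem 3), which to our knowledge is new. It combines two classical tools: counting eigenvalues through block pivots, as in oscillation theory [2, 12], and the simultaneous reduction of two quadratic forms [8]. For matrices with scalar entries, the nearest relatives are the comparisons between eigenvalues and Dirichlet eigenvalues of disjoint sets by Miclo [9] and Daneshgar et al. [4]. A factor of two is familiar in that setting. Here the blocks have any size, and the directions to be observed must be found as well as the times.

Section 2 describes the linear systems. Section 3 contains the eigenvalue estimates, and Section 4 gives examples that establish sharpness. Conclusions are drawn in Section 5.

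## 2 Variational Data Assimilation

### 2.1 Incremental formulation

The unknowns are state increments $x_0,\dots,x_N\in\mathbb R^n$, stacked in $\mathbf x\in\mathbb R^d$ with $d=(N+1)n$. The inner loop minimises

$$
\tfrac12\|\mathbf L\mathbf x-\mathbf b\|^2_{\mathbf D^{-1}}+\tfrac12\|\mathbf H\mathbf x-\mathbf d\|^2_{\mathbf R^{-1}} .
$$

Here $(\mathbf L\mathbf x)_0=x_0$ and $(\mathbf L\mathbf x)_{i+1}=x_{i+1}-M_ix_i$, where the linearised model matrices $M_i$ are arbitrary. The linearised observation operator is $\mathbf H=\operatorname{diag}(H_0,\dots,H_N)\in\mathbb R^{p\times d}$. The covariance matrices $\mathbf D=\operatorname{diag}(B,Q_1,\dots,Q_N)$ and $\mathbf R=\operatorname{diag}(R_0,\dots,R_N)$ are symmetric positive definite. They are block diagonal because errors at different times are uncorrelated.

With $\mathbf W=\mathbf H^T\mathbf R^{-1}\mathbf H$, the three coefficient matrices are

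$$
\mathcal A_3=\begin{pmatrix}\mathbf D&\mathbf 0&\mathbf L\\ \mathbf 0&\mathbf R&\mathbf H\\ \mathbf L^T&\mathbf H^T&\mathbf 0\end{pmatrix},\qquad
\mathcal A_2=\begin{pmatrix}\mathbf D&\mathbf L\\ \mathbf L^T&-\mathbf W\end{pmatrix},\qquad
\mathcal A_1=\mathbf L^T\mathbf D^{-1}\mathbf L+\mathbf W .
$$

We allow $p=0$, in which case $\mathbf W=\mathbf 0$ and $\mathcal A_3=\mathcal A_2$.

### 2.2 New observations

An *extension by $q$ observations* replaces $\mathbf H$ and $\mathbf R$ by

$$
\widehat{\mathbf H}=\begin{pmatrix}\mathbf H\\ \mathbf H'\end{pmatrix},\qquad
\widehat{\mathbf R}=\begin{pmatrix}\mathbf R&\mathbf C\\ \mathbf C^T&\mathbf R'\end{pmatrix}.
$$

Each of the $q$ rows of $\mathbf H'$ is supported at a single time. The matrix $\widehat{\mathbf R}$ is positive definite and does not correlate different times. No other condition is imposed. A hat marks a quantity of the extended problem.

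## 3 Eigenvalues of the saddle point formulations

We first reduce all three formulations to block tridiagonal matrices. We then prove a general result for such matrices and apply it.

### 3.1 Preliminaries

For a real symmetric matrix $A$, let $\lambda_k(A)$ be its $k$-th *smallest* eigenvalue and $\iota(A)$ its number of nonpositive eigenvalues. We write $A\preceq A'$ if $A'-A$ is positive semidefinite, and $A\prec A'$ if it is positive definite. We use the Courant–Fischer theorem, Cauchy interlacing, Sylvester's law of inertia and the following standard results [7].

**Theorem 1 (Weyl).** *If $E\succeq0$ has rank at most $q$, then $\lambda_k(A)\le\lambda_k(A+E)\le\lambda_{k+q}(A)$, each inequality holding whenever its indices are in range.*

**Theorem 2 (Haynsworth).** *If $A$ is nonsingular, the inertia of the symmetric matrix $\begin{pmatrix}A&C\\C^T&E\end{pmatrix}$ is the sum of the inertias of $A$ and $E-C^TA^{-1}C$.*

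#### Notation

As in [5], the eigenvalues of $\mathbf D$, $\mathbf R$, $\mathbf W$ and $\mathcal A_1$ are denoted by $\psi$, $\rho$, $\nu$ and $\chi$. The singular values of $\mathbf L$ and $(\mathbf L^T\ \mathbf H^T)$ are $\sigma$ and $\theta$. Subscripts $\min$ and $\max$ indicate the extreme values.

By Theorem 2, $\mathcal A_2$ and $\mathcal A_3$ are nonsingular and have exactly $d$ negative eigenvalues. Fix $\ell\in\{1,2,3\}$. Then

$$0<a_1\le\dots\le a_d$$

are the eigenvalues of $\mathcal A_1$ if $\ell=1$, and the moduli of the negative eigenvalues of $\mathcal A_\ell$ otherwise. For $t\ge0$, define

$$
\begin{aligned}
F_1(t)&=\mathcal A_1,\\
F_2(t)&=\mathbf L^T(\mathbf D+tI)^{-1}\mathbf L+\mathbf W,\\
F_3(t)&=\mathbf L^T(\mathbf D+tI)^{-1}\mathbf L+\mathbf H^T(\mathbf R+tI)^{-1}\mathbf H .
\end{aligned}
$$

These matrices are positive definite and block tridiagonal. The next two lemmas are standard Schur complement calculations.

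**Lemma 1.** *For $t\ge0$, the numbers $a_k-t$ and $\lambda_k(F_\ell(t))-t$ have the same sign. In particular, $\lambda_k(F_\ell(a_k))=a_k$. Moreover, for $0<s\le t$,*

$$
\frac st F_\ell(s)\preceq F_\ell(t)\preceq F_\ell(s)\preceq\mathcal A_1. \tag{1}
$$

*Proof.* The case $\ell=1$ is immediate. For $\ell=2,3$, eliminating the positive definite leading block of $\mathcal A_\ell+tI$ leaves $tI-F_\ell(t)$. By Theorem 2, the numbers of eigenvalues of $\mathcal A_\ell$ below $-t$ and at $-t$ equal those of $F_\ell(t)$ above $t$ and at $t$, respectively. This proves the first statement. Inequality (1) holds because, for $c>0$, $1/(c+t)$ decreases with $t$ and $t/(c+t)$ increases. ∎

**Lemma 2.** *For every extension by $q$ observations and every $t\ge0$, the matrices $\widehat{\mathbf W}-\mathbf W$ and $\widehat F_\ell(t)-F_\ell(t)$ are positive semidefinite and have rank at most $q$.*

*Proof.* Put $J=\mathbf H'-\mathbf C^T\mathbf R^{-1}\mathbf H$ and $\Sigma=\mathbf R'-\mathbf C^T\mathbf R^{-1}\mathbf C\succ0$. Block inversion gives

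$$\widehat{\mathbf H}^T\widehat{\mathbf R}^{-1}\widehat{\mathbf H}=\mathbf H^T\mathbf R^{-1}\mathbf H+J^T\Sigma^{-1}J.$$

For $\ell=3$, use the same identity with $\widehat{\mathbf R}+tI$ in place of $\widehat{\mathbf R}$. ∎

The following quantitative form of Finsler's lemma converts exact constraints into observations of finite precision.

**Lemma 3.** *Let $0\preceq A\preceq\Lambda I$. Suppose that $x^TAx\ge g\|x\|^2$ on a subspace $Z\ne\{0\}$, with $g>0$, and let $P$ be the orthogonal projector onto $Z^\perp$. Then, for $w>0$,*

$$\lambda_1(A+wP)\ge \frac{gw}{w+\Lambda}.$$

*Consequently, if any symmetric matrix $T$ is positive definite on $Z$, then $T+wP\succ0$ for large $w$.*

*Proof.* Write an eigenvector for $\lambda=\lambda_1(A+wP)$ as $y+z$, with $y\in Z$ and $z\in Z^\perp$. If $z=0$, then $\lambda\ge g$. If $y=0$, then $\lambda\ge w$, which suffices because $g\le\Lambda$.

Otherwise, let $K$ be the compression of $A$ in the orthonormal basis $y/\|y\|$, $z/\|z\|$. The compression of $A+wP$ has determinant $\det K+wK_{11}\ge wg$. Its smaller eigenvalue is $\lambda$ and its larger one is at most $w+\Lambda$. The bound follows.

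For the last statement, apply the bound to $T+cI\succ0$, with $c>0$ fixed, and let $w\to\infty$. ∎

### 3.2 Block tridiagonal matrices

We call $Z=Z_0\times\dots\times Z_N$, with subspaces $Z_i\subseteq\mathbb R^n$, a *product subspace*. It is defined by linear constraints that each involve one time. The next lemma distributes constraints between two consecutive times.

**Lemma 4.** *Let $S,S'$ be real symmetric nonsingular $n\times n$ matrices such that $S^{-1}S'$ has $n$ distinct complex eigenvalues. There are subspaces $X,Y\subseteq\mathbb R^n$ with*

$$\operatorname{codim}X+\operatorname{codim}Y\le\iota(S)+\iota(S')$$

*such that, for all $x\in X$ and $y\in Y$,*

$$
f(x,y):=x^T(S+S')x+4x^Ty+y^T(S^{-1}+S'^{-1})y\ge0. \tag{2}
$$

*Proof.* Let the columns of $V$ be eigenvectors, so that $S'v_k=z_kSv_k$. Choose real vectors for real eigenvalues and conjugate vectors for conjugate eigenvalues. Symmetry gives $(z_k-z_j)v_k^TSv_j=0$, where the transpose is taken without conjugation. Hence

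$$V^TSV=\operatorname{diag}(\alpha_k),\qquad V^TS'V=\operatorname{diag}(\alpha_k'),\qquad \alpha_k'=z_k\alpha_k\ne0 .$$

In the coordinates $\xi=V^{-1}x$ and $\eta=V^Ty$, we have $f=\sum_kf_k$, where

$$
f_k=c_k\xi_k^2+4\xi_k\eta_k+c_k'\eta_k^2,\qquad c_k=\alpha_k+\alpha_k',\qquad c_k'=\frac1{\alpha_k}+\frac1{\alpha_k'} .
$$

As $x$ ranges over $\mathbb R^n$, each real eigenvalue gives one free real coordinate $\xi_k$. Each conjugate pair gives one free complex coordinate together with its conjugate. The same holds for $y$ and $\eta$.

A conjugate pair contributes $2\operatorname{Re}(\alpha_k\xi_k^2)$ to $x^TSx$, and this real form has one positive and one negative square. Thus $\iota(S)$ is the number of conjugate pairs plus the number of real $z_k$ with $\alpha_k<0$. The same count applies to $S'$. We now impose constraints separately for each real eigenvalue and each pair.

*Real $z_k$.* If $\alpha_k,\alpha'_k>0$, then

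$$f_k=\alpha_k(\xi_k+\eta_k/\alpha_k)^2+\alpha'_k(\xi_k+\eta_k/\alpha'_k)^2\ge0,$$

and no constraint is needed. If both are negative, impose $\xi_k=0$ and $\eta_k=0$. If their signs differ, then

$$c_kc_k'=\frac{(\alpha_k+\alpha_k')^2}{\alpha_k\alpha_k'}\le0,$$

so at least one of $c_k,c_k'$ is nonnegative. Impose $\eta_k=0$ if $c_k\ge0$, and $\xi_k=0$ otherwise. In each case $f_k\ge0$, and the number of constraints is the number of negative members of $\alpha_k,\alpha_k'$.

*A conjugate pair.* Take one index $k$ from the pair, whose contribution to $f$ is $2\operatorname{Re}f_k$. Since $z_k\ne-1$, both $c_k$ and $c'_k$ are nonzero. Fix their square roots and put $\gamma=2/(\sqrt{c_k}\sqrt{c_k'})$.

The function $\operatorname{Re}(\gamma e^{2\mathrm i\varphi})$ takes opposite values at $\varphi=\pm\pi/4$, so it vanishes at some $\varphi\in[-\pi/4,\pi/4]$. Require

$$\xi_k=\frac{re^{\mathrm i\varphi}}{\sqrt{c_k}},\qquad \eta_k=\frac{se^{\mathrm i\varphi}}{\sqrt{c'_k}},\qquad r,s\in\mathbb R .$$

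This is one real linear constraint on $x$ and one on $y$. It gives

$$\operatorname{Re}f_k=\operatorname{Re}\big(e^{2\mathrm i\varphi}(r^2+s^2+2\gamma rs)\big)=(r^2+s^2)\cos2\varphi\ge0 .$$

Every constraint involves only $x$ or only $y$, and there are $\iota(S)+\iota(S')$ in total. ∎

**Theorem 3.** *Let $T,T'$ be real symmetric block tridiagonal matrices of order $d$, with $n\times n$ blocks and the same off-diagonal blocks. Then $T+T'$ is positive definite on a product subspace of codimension at most $\iota(T)+\iota(T')$.*

*Proof.* Let $C_i=T_{i,i+1}=T'_{i,i+1}$, and let $\epsilon>0$ be smaller than every positive eigenvalue of $T$ and $T'$. If $0\prec\Delta\prec\epsilon I$ and $0\prec\Delta'\prec\epsilon I$, then

$$\iota(T-\Delta)=\iota(T),\qquad \iota(T'-\Delta')=\iota(T').$$

Take $\Delta$ and $\Delta'$ block diagonal, and define the pivots

$$S_0=T_{00}-\Delta_0,\qquad S_i=T_{ii}-\Delta_i-C_{i-1}^TS_{i-1}^{-1}C_{i-1},$$

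with $S_i'$ defined likewise.

We choose $(\Delta_i,\Delta_i')$ successively so that each pair $(S_i,S_i')$ satisfies the hypotheses of Lemma 4. This is possible because, once the earlier choices are fixed, $(S_i,S_i')$ ranges over a nonempty open set of symmetric pairs. The unsuitable pairs are zeros of the polynomial

$$\det S\,\det S'\,\operatorname{disc}_z\det(S'-zS),$$

which is nonzero at $S=I$, $S'=\operatorname{diag}(1,\dots,n)$.

Put $y_i=C_ix_{i+1}$ for $i<N$, and $y_N=0$. Expanding the squares shows that

$$\mathbf x^T(T-\Delta)\mathbf x=\sum_{i=0}^N(x_i+S_i^{-1}y_i)^TS_i(x_i+S_i^{-1}y_i).$$

The change of variables is triangular and invertible, so $\iota(T)=\sum_i\iota(S_i)$. The same holds for $T'$. Adding the two identities gives

$$
\mathbf x^T(T+T')\mathbf x=\mathbf x^T(\Delta+\Delta')\mathbf x+\sum_{i=0}^Nf^{(i)}(x_i,y_i), \tag{3}
$$

where $f^{(i)}$ is the form (2) for $(S_i,S_i')$.

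Let $X_i,Y_i$ be given by Lemma 4, and set

$$Z_0=X_0,\qquad Z_i=\{x\in X_i:\ C_{i-1}x\in Y_{i-1}\}\quad(i\ge1).$$

Their product $Z$ has codimension at most $\iota(T)+\iota(T')$. For nonzero $\mathbf x\in Z$, the first term on the right of (3) is positive and all the others are nonnegative. ∎

**Corollary 1.** *Let $A$ be real symmetric and block tridiagonal as above, and let $1\le i\le j$ with $i+j-2<d$. There is a product subspace $Z$ of codimension $i+j-2$ on which*

$$\mathbf x^TA\mathbf x\ge\tfrac12\big(\lambda_i(A)+\lambda_j(A)\big)\|\mathbf x\|^2 .$$

*Proof.* For $\epsilon>0$, take

$$T=A-(\lambda_i(A)-\epsilon)I,\qquad T'=A-(\lambda_j(A)-\epsilon)I.$$

Then $\iota(T)\le i-1$ and $\iota(T')\le j-1$. Theorem 3 gives the inequality with its constant reduced by $\epsilon$. Shrink the product subspace, if necessary, to codimension exactly $i+j-2$. Block diagonal orthogonal projectors of fixed rank form a compact set, so we may pass to a limit along a sequence $\epsilon\to0$. ∎

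### 3.3 Bounds for the three formulations

For $0<a\le b$, define

$$
m_1(a,b)=\frac{a+b}2,\qquad m_2(a,b)=m_3(a,b)=\frac{b+\sqrt{b^2+8a^2}}4 .
$$

These satisfy $\max\{a,b/2\}\le m_\ell(a,b)\le b$. The number $g=m_2(a,b)$ is the positive solution of

$$
2g=b+a^2/g. \tag{4}
$$

Let $G_{k,q}$ be the supremum of $\widehat a_k$ over all extensions by $q$ observations.

**Theorem 4.** *Consider any problem of the form in Section 2. Let $\ell\in\{1,2,3\}$ and $q\ge1$.*

*(a) Every extension by $q$ observations satisfies $\widehat a_k\ge a_k$ for all $k$, and $\widehat a_k\le a_{k+q}$ if $k+q\le d$.*

*(b) Let $k+q\le d$, $1\le i\le j$ and $i+j=k+q+1$, and put $g=m_\ell(a_i,a_j)$. There is a matrix $U$ with $q$ orthonormal rows, each supported at a single time, with the following property. For all $c,\rho>0$, the extension $\mathbf H'=cU$, $\mathbf R'=\rho I$, $\mathbf C=\mathbf 0$ satisfies*

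$$
\widehat a_k\ge\frac{w}{w+\chi_{\max}}\,g,\qquad
w=\begin{cases}c^2/\rho,&\ell=1,2,\\ c^2/(\rho+g),&\ell=3.\end{cases} \tag{5}
$$

*Consequently, for $k+q\le d$,*

$$
\frac{a_{k+q}}2\ \le\ \max_{\substack{1\le i\le j\\ i+j=k+q+1}}m_\ell(a_i,a_j)\ \le\ G_{k,q}\ \le\ a_{k+q}. \tag{6}
$$

*Proof.* (a) By Lemmas 1 and 2 and Theorem 1,

$$\lambda_k(\widehat F_\ell(a_k))\ge a_k,\qquad
\lambda_k(\widehat F_\ell(a_{k+q}))\le\lambda_{k+q}(F_\ell(a_{k+q}))=a_{k+q}.$$

Lemma 1, applied to the extended problem, gives both claims.

(b) Put $A=F_\ell(g)$. We first show that

$$
\tfrac12\big(\lambda_i(A)+\lambda_j(A)\big)\ge g. \tag{7}
$$

For $\ell=1$ this is an equality. For $\ell=2,3$, we have $a_i\le g\le a_j$, so (1) gives

$$A\succeq\frac{a_i}{g}F_\ell(a_i),\qquad A\succeq F_\ell(a_j).$$

Hence $\lambda_i(A)\ge a_i^2/g$ and $\lambda_j(A)\ge a_j$, and (7) follows from (4).

By Corollary 1, $\mathbf x^TA\mathbf x\ge g\|\mathbf x\|^2$ on a product subspace $Z$ of codimension $k+q-1<d$. Its orthogonal complement has an orthonormal basis of vectors supported at single times. Take any $q$ of these as the rows of $U$.

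Let $P$ be the orthogonal projector onto $Z^\perp$. Then $P-U^TU$ is positive semidefinite of rank $k-1$. Put $\kappa=w/(w+\chi_{\max})$. Since $\widehat F_\ell(g)=A+wU^TU$ and $A\preceq\mathcal A_1$, inequality (1), Theorem 1 and Lemma 3 give, in turn,

$$
\lambda_k(\widehat F_\ell(\kappa g))\ge\lambda_k(A+wU^TU)\ge\lambda_1(A+wP)\ge\kappa g .
$$

Lemma 1 now yields (5).

Letting $c\to\infty$ proves the middle inequality in (6). The first follows by taking $i=1$, and the last is part (a). ∎

Part (a) contains the statements about negative eigenvalues in Theorems 3 and 5 of [5], as well as Theorem 7 of [5], and it does not need $\mathbf R$ to be diagonal.

The following corollary determines, within a factor of two, how many freely chosen observations are needed to raise $a_1$ above a prescribed level.

**Corollary 2.** *For $t>0$, let $\mathcal N(t)$ be the number of indices $k$ with $a_k\le t$. Let $q(t)$ be the least number of new observations with which $\widehat a_1>t$ can be achieved. For each formulation,*

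$$\mathcal N(t)\le q(t)\le\min\{2\mathcal N(t),\ \mathcal N(2t)\}.$$

*Proof.* If $q<\mathcal N(t)$, then $\widehat a_1\le a_{q+1}\le t$.

Now let $q$ be the minimum on the right. If $q=0$, then already $a_1>t$. If $q=d$, take $\mathbf H'=cI$, $\mathbf R'=I$ and $\mathbf C=\mathbf 0$ with $c$ large, and use Lemma 1. Otherwise (6) applies with $k=1$. If $q=\mathcal N(2t)$, it gives $G_{1,q}\ge a_{q+1}/2>t$. If $q=2\mathcal N(t)$, the choice $i=j=\mathcal N(t)+1$ gives $G_{1,q}\ge a_i>t$. ∎

### 3.4 Further bounds for the $2\times2$ block formulation

In this subsection $\ell=2$, and $\zeta_1\le\dots\le\zeta_d$ are the positive eigenvalues of $\mathcal A_2$. We first strengthen the remaining part of Theorem 5 of [5].

**Theorem 5.** *Every extension by $q\ge1$ observations satisfies $\lambda_k(\mathbf D)\le\widehat\zeta_k\le\zeta_k$, and $\widehat\zeta_k\ge\zeta_{k-q}$ if $k>q$. Taking infima over all such extensions,*

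$$
\inf\widehat\zeta_1=\psi_{\min}\qquad\text{if }q\ge2, \tag{8}
$$

$$
\max\{\psi_{\max},\zeta_{d-q}\}\le\inf\widehat\zeta_d\le\max\{\psi_{\max},\zeta_{d-\lfloor q/2\rfloor}\}\qquad\text{if }q<d. \tag{9}
$$

*Proof.* By Lemma 2, $\mathcal A_2-\widehat{\mathcal A}_2$ is positive semidefinite of rank at most $q$. Also, $\mathbf D$ is a principal submatrix of $\widehat{\mathcal A}_2$. Theorem 1 and Cauchy interlacing give the first statement, and hence the lower bounds in (8) and (9).

For the upper bounds, note that $\widehat{\mathbf W}=\mathbf W+wP$ can be realised for any $w>0$ and any block diagonal orthogonal projector $P$ of rank at most $q$.

For (8), take a unit eigenvector $\mathbf u$ of $\mathbf D$ for $\psi_{\min}$ that is supported at one time. Then $\mathbf L^T\mathbf u$ is supported at no more than two times, so it lies in the range of such a $P$ of rank at most two. For $t=\psi_{\min}+\sigma_{\max}^2/w$,

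$$
\mathbf u^T\big(\mathbf D-tI+\mathbf L(\widehat{\mathbf W}+tI)^{-1}\mathbf L^T\big)\mathbf u\le\psi_{\min}-t+\frac{\sigma_{\max}^2}{w+t}<0 .
$$

The matrix in parentheses is the Schur complement of the negative definite trailing block of $\widehat{\mathcal A}_2-tI$. By Theorem 2, $\widehat{\mathcal A}_2-tI$ has fewer than $d$ positive eigenvalues, so $\widehat\zeta_1\le t$. Let $w\to\infty$.

For (9), let $t$ exceed the right-hand side. The leading block of $tI-\mathcal A_2$ is positive definite, with Schur complement

$$
T(t)=tI+\mathbf W-\mathbf L^T(tI-\mathbf D)^{-1}\mathbf L. \tag{10}
$$

Hence $\iota(T(t))\le\lfloor q/2\rfloor$. Theorem 3, with both matrices equal to $T(t)$, and Lemma 3 provide a block diagonal $P$ of rank at most $q$ and a $w$ such that $T(t)+wP\succ0$. For this extension, $\widehat\zeta_d<t$. ∎

We next fix the network and consider the two eigenvalues on either side of zero.

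**Theorem 6.** *Let $p\ge1$ and $\delta=\max\{0,\theta_{\min}^2-\sigma_{\min}^2-\rho_{\max}\nu_{\min}\}$. Let $t_*$ be the unique positive solution of*

$$
t=h(t):=\nu_{\min}+\frac{\sigma_{\min}^2}{\psi_{\max}+t}+\frac{\delta}{\max\{\rho_{\max},\psi_{\max}+t\}} .
$$

*Then the negative eigenvalues of $\mathcal A_2$ are at most $-t_*$, and*

$$
\zeta_1\le\psi_{\max}+\frac{\sigma_{\min}^2}{\psi_{\min}+a_1}. \tag{11}
$$

*Proof.* The function $h$ is continuous, positive and decreasing, so $t_*$ is well defined. For a unit vector $\mathbf v$, put

$$r=\|\mathbf L\mathbf v\|^2-\sigma_{\min}^2\ge0,\qquad s=\mathbf v^T\mathbf W\mathbf v-\nu_{\min}\ge0 .$$

Since $\|\mathbf H\mathbf v\|^2\le\rho_{\max}\mathbf v^T\mathbf W\mathbf v$, we have $r+\rho_{\max}s\ge\delta$. Therefore

$$\mathbf v^TF_2(t)\mathbf v\ge\nu_{\min}+s+\frac{\sigma_{\min}^2+r}{\psi_{\max}+t}\ge h(t).$$

Lemma 1 at $t=t_*$ gives $a_1\ge t_*$.

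For (11), we may assume that $\zeta_1>\psi_{\max}$. Choose a unit vector $\mathbf v$ with $\|\mathbf L\mathbf v\|=\sigma_{\min}$, and put $\omega=\mathbf v^T\mathbf W\mathbf v$. The matrix $\zeta_1I-\mathcal A_2$ has $d$ nonpositive eigenvalues, so $T(\zeta_1)\preceq0$ in (10). This and $a_1=\lambda_1(F_2(a_1))$ give

$$
\zeta_1+\omega\le\frac{\sigma_{\min}^2}{\zeta_1-\psi_{\max}},\qquad a_1-\omega\le\frac{\sigma_{\min}^2}{\psi_{\min}+a_1}.
$$

Adding and rearranging,

$$
(\zeta_1-\psi_{\max})(\psi_{\min}+a_1)\le\sigma_{\min}^2\,\frac{\zeta_1+a_1+\psi_{\min}-\psi_{\max}}{\zeta_1+a_1}\le\sigma_{\min}^2 .\qquad∎
$$

Theorem 6 of [5] bounds the negative eigenvalues above by $\min\{\beta_1,\max\{\beta_2,\beta_3\}\}$, using the same five quantities as $t_*$. There, $-\beta_1$ and $-\max\{\beta_2,\beta_3\}$ are the positive solutions of

$$
t=\nu_{\min}+\frac{\sigma_{\min}^2}{\psi_{\max}+t}\qquad\text{and}\qquad t=\frac{\theta_{\min}^2}{\max\{\rho_{\max},\psi_{\max}+t\}},
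$$

respectively. Both right-hand sides are at most $h(t)$, so the bound $-t_*$ is never weaker. It is strictly stronger when $\delta>0$ and $\rho_{\max}>\psi_{\max}+t_*$, because both comparisons are then strict at $t_*$.

Inequality (11) shows that, for a fixed model and fixed $\mathbf D$, no network can make $a_1$ large while keeping $\zeta_1$ much above $\psi_{\max}$.

## 4 Examples

The following constructions show that the lower bound in (6) is sharp for $k=1$.

### 4.1 The $1\times1$ block formulation

For $\mathcal A_1$, knowledge of the entire spectrum does not permit a better bound.

**Theorem 7.** *Let $1\le q<nN$, and let $0<a_1\le\dots\le a_d$ be arbitrary. There is a problem with $p=0$ for which $\mathcal A_1$ has these eigenvalues and*

$$G_{1,q}=g:=\max_{i+j=q+2}\frac{a_i+a_j}2 .$$

*Proof.* Pair each coordinate at an even time with the same coordinate at the next time, if there is one. This gives $n\lfloor(N+1)/2\rfloor\ge(q+1)/2$ disjoint pairs. For each $i<j$ with $i+j=q+2$, place the matrix

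$$\frac12\begin{pmatrix}a_i+a_j&a_i-a_j\\a_i-a_j&a_i+a_j\end{pmatrix},$$

whose eigenvalues are $a_i$ and $a_j$, on a separate pair. Put the unused eigenvalues in the remaining diagonal positions.

The resulting matrix $A$ is positive definite and block tridiagonal. Block elimination from the last row upwards writes it as $\mathbf L^T\mathbf D^{-1}\mathbf L$, with $\mathbf L$ and $\mathbf D$ of the required form.

The diagonal blocks of $A$ are diagonal matrices. The $q+1$ coordinates used for $a_1,\dots,a_{q+1}$ have diagonal entries at most $g$. For any $q$ observations, some time has more of these coordinates than it has observations. There is then a unit vector $\mathbf x$, supported on these coordinates at that time, with $\mathbf H'\mathbf x=0$. Hence $\widehat a_1\le\mathbf x^TA\mathbf x\le g$. The reverse inequality for $G_{1,q}$ is (6). ∎

Taking $a_1=\dots=a_q\to0$ with $a_{q+1}$ fixed shows that the constant $1/2$ in (6) cannot be increased.

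### 4.2 The saddle point formulations

The mean $m_2=m_3$ is smaller than the arithmetic mean when $a<b$. The next result shows that this loss is unavoidable.

**Theorem 8.** *Let $\ell\in\{2,3\}$ and $0<a\le b$. There are problems with $n=1$ and $p=0$, indexed by $r\ge2$, and numbers $\epsilon_r>0$ such that, as $r\to\infty$,*

$$
\frac{a_r}{\epsilon_r}\to a,\qquad\frac{a_{r+1}}{\epsilon_r}\to b,\qquad\frac{G_{1,2r-1}}{\epsilon_r}\to m_\ell(a,b).
$$

*Proof.* Label $3r-1$ scalar states, in time order, as

$$u_1,u_2,z_1,u_3,u_4,z_2,\dots,z_{r-1},u_{2r-1},u_{2r}.$$

For $\epsilon>0$, put $\mu=\epsilon a/\sqrt2$ and $B=\epsilon^{-2}$, and define the steps as follows.

| Step | $M$ | $Q$ |
|---|---|---|
| $u_{2j-1}\to u_{2j}$ | $1$ | $2/(b\epsilon)$ |
| $u_{2j}\to z_j$ | $\mu$ | $\epsilon^2$ |
| $z_j\to u_{2j+1}$ | $1/\mu$ | $\epsilon^2$ |

Make the invertible substitution $z_j=\mu(u_{2j+1}+\epsilon y_j)$. For $s>0$, the form $\epsilon^{-1}\mathbf x^T(F_\ell(\epsilon s)-\epsilon sI)\mathbf x$ becomes

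$$
\begin{aligned}
&\frac{\epsilon u_1^2}{1+\epsilon^3s}+\frac b{2+b\epsilon^2s}\sum_{j=1}^r(u_{2j}-u_{2j-1})^2\\
&\quad+\frac1{s+\epsilon}\sum_{j=1}^{r-1}\Big(\frac{a^2}2(u_{2j+1}-u_{2j}+\epsilon y_j)^2+y_j^2\Big)-s\|u\|^2-s\|z\|^2 .
\end{aligned}
$$

As $\epsilon\to0$, this form in $(u,y)$ converges to $\Phi_s(u)+\|y\|^2/s$, where

$$
\Phi_s(u)=\frac b2\sum_{j=1}^r(u_{2j}-u_{2j-1})^2+\frac{a^2}{2s}\sum_{j=1}^{r-1}(u_{2j+1}-u_{2j})^2-s\|u\|^2 .
$$

Positive eigenvalues stay positive under small perturbations. By Lemma 1, $\iota(\Phi_s)\le k-1$ therefore implies $a_k>\epsilon s$ for small $\epsilon$. We consider three ranges of $s$.

(i) Let $s<b$. On the subspace $u_{2j}=-u_{2j-1}$, of codimension $r$, we have $\Phi_s(u)\ge(b-s)\|u\|^2$. Hence $a_{r+1}>\epsilon s$ for small $\epsilon$.

(ii) Let $s<a(1-\sin\frac\pi{2r})$. Then

$$\Phi_s(u)\ge\frac a2\sum_{k=1}^{2r-1}(u_{k+1}-u_k)^2-s\|u\|^2 .$$

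The sum is the Laplacian form of a path with $2r$ vertices, whose $r$-th eigenvalue is

$$2-2\cos\frac{(r-1)\pi}{2r}=2-2\sin\frac\pi{2r}.$$

Thus $\iota(\Phi_s)\le r-1$, and $a_r>\epsilon s$ for small $\epsilon$.

(iii) Let $s>m_\ell(a,b)$. By (4), every coordinate vector $e_k$ satisfies

$$\Phi_s(e_k)\le\frac b2+\frac{a^2}{2s}-s<0 .$$

The $2r$ trajectories $\mathbf x$ given by $u=e_k$ and $y=0$ have disjoint supports in time. Any $2r-1$ observations therefore miss one of them, and $\mathbf H'\mathbf x=0$ for that trajectory. For small $\epsilon$, independently of the extension, it satisfies $\mathbf x^T(\widehat F_\ell(\epsilon s)-\epsilon sI)\mathbf x<0$. Lemma 1 gives $G_{1,2r-1}\le\epsilon s$.

For each $r$, take three positive values of $s$ within $1/r$ of the respective thresholds, and choose $\epsilon_r$ small enough for all three. Then

$$\liminf\frac{a_r}{\epsilon_r}\ge a,\qquad\liminf\frac{a_{r+1}}{\epsilon_r}\ge b,\qquad\limsup\frac{G_{1,2r-1}}{\epsilon_r}\le m_\ell(a,b).$$

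On the other hand, (6) gives $G_{1,2r-1}\ge m_\ell(a_r,a_{r+1})\ge a_{r+1}/2$, so all three ratios are bounded. The function $m_\ell$ is continuous, homogeneous of degree one and strictly increasing in each argument. This forces the stated limits. ∎

It follows that $m_2$ and $m_3$ cannot be replaced in (6) by a continuous function, homogeneous of degree one, that is larger at any point. Letting $a/b\to0$ shows that the constant $1/2$ is also optimal for the saddle point matrices.

### 4.3 The role of the assumptions

Let $A=(1+\epsilon)I-\mathbf 1\mathbf 1^T/d$, where $\mathbf 1$ is the vector of ones. Its eigenvalues are $\epsilon$, once, and $1+\epsilon$. If $q<d$ individual coordinates are observed, the indicator vector of the other $d-q$ coordinates shows that the smallest eigenvalue remains at most $\epsilon+q/d$.

With $N=0$ and $B=A^{-1}$, this shows that no constant factor is possible in (6) if only direct observations of individual variables are allowed. With $n=1$, it shows that Corollary 1 fails without the tridiagonal structure.

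## 5 Conclusions

We have estimated how far new observations can move the eigenvalues of three coefficient matrices of weak constraint 4D-Var, assuming that errors are uncorrelated in time. When the observed functionals and their precision are free, the interlacing limit can be approached to within a factor of two. That factor does not depend on the model, the covariances, the state dimension or the window length. Table 1 collects the results.

| | $\mathcal A_3$ and $\mathcal A_2$ | $\mathcal A_1$ |
|---|---|---|
| Meaning of $a_k$ | Moduli of negative eigenvalues | Eigenvalues |
| Any $q$ observations | $a_k\le\widehat a_k\le a_{k+q}$ | $a_k\le\widehat a_k\le a_{k+q}$ |
| Lower bound for $G_{k,q}$ | $\big(a_j+\sqrt{a_j^2+8a_i^2}\big)/4$ | $(a_i+a_j)/2$ |
| Sharpness for $k=1$ | In the limit, for every ratio $a_i/a_j$ | For every spectrum, if $q<nN$ |

*Table 1: Summary for $k+q\le d$, $i\le j$ and $i+j=k+q+1$.*

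We have not determined the best bound in terms of the whole spectrum for $k>1$. Operational networks also restrict which functionals can be measured, and Section 4.3 shows that further hypotheses are then needed. No such restriction applies to artificial observations used inside a preconditioner. It would therefore be of interest to test whether the block diagonal, low rank corrections constructed here are useful in time-parallel solvers.
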